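\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}

\title{Derandomizing and Sharpening the Nelson--Nguyen Bound\\ via Hashing Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Rao, and independently Heidary, proved that oblivious subspace embeddings exist with $O((d+\log(1/\delta))/\eps^2)$ rows and $O(\log(d/\delta)/\eps)$ nonzeros per column. Both use fully independent hashing. We attain the same dimension and sparsity, for all parameters, from
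\[
 O\bigl(\log n+\log(d/(\eps\delta))\cdot\log\log(4d/\delta)\bigr)
\]
random bits. For large $n$ this is optimal up to the doubly logarithmic factor. For small $\eps$, the same number of bits also gives a sparsity below the Nelson--Nguyen bound. For example, if $1/(\eps\delta)\le d^{O(1)}$ and $\eps\le2^{-\sqrt{\log d}}$, then $O(\sqrt{\log d}/\eps)$ nonzeros per column suffice. The main tool is a tail bound for matrix polynomials in which limited independence penalizes only the part of the polynomial that raises degrees.
\end{abstract}

\section{Introduction}

A random matrix $\Phi\in\R^{m\times n}$ is an $(\eps,\delta,d)$-\emph{oblivious subspace embedding} (OSE) if each fixed $U\in\R^{n\times d}$ with orthonormal columns satisfies
\[
 \Pp\{\|U^\top\Phi^\top\Phi U-I_d\|>\eps\}\le\delta .
\]
Three costs are attached to it. The \emph{embedding dimension} $m$ is the size of the sketched problem. The \emph{column sparsity} $s$, a bound on the number of nonzeros in each column, governs the time needed to apply $\Phi$. The \emph{seed length} is the number of random bits that determine $\Phi$, and hence the amount that must be stored, shared, or enumerated.

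Nelson and Nguyen~\cite{NN} asked whether $m=O((d+\log(1/\delta))/\eps^2)$ is compatible with $s=O(\log(d/\delta)/\eps)$. Mai and Rao~\cite{MR} and Heidary~\cite{Hei} showed that it is. They analyze SparseStack, the block construction of Kane and Nelson~\cite{KN}, with all hash values and signs independent. We strengthen their theorem in two respects at once: the seed becomes nearly logarithmic, and for small $\eps$ the sparsity decreases. Logarithms are to base two.

\begin{theorem}[Sparse embeddings from a short seed]\label{thm:main}
There is a universal constant $C$ with the following property. Let $n\ge d\ge2$, $0<\eps\le1$, $0<\delta<1$, and $L=\lceil\log(d/\delta)\rceil+10$. There is an $(\eps,\delta,d)$-OSE with
\[
 m=O\!\left(\frac{d+\log(1/\delta)}{\eps^2}\right),\qquad
 s=O\!\left(\frac L\eps\right),\qquad
 \text{seed length }O\!\left(\log n+\Bigl(L+\log\frac1\eps\Bigr)\log L\right).
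\]
If $d\ge L^C$ and $d^{-\sqrt L}\le\eps\le L^{-C}$, then the same dimension and seed length are attained with
\[
 s=O\!\left(\frac1\eps\left(\sqrt L+\frac{L}{\log\min\{d,1/\eps\}}\right)\right).
\]
In both cases the matrix is computed from its seed in time polynomial in $n$, $1/\eps$ and $1/\delta$.
\end{theorem}

For $\eps<1$, $\delta\le1/2$ and $n\ge m^2$, every OSE needs $\Omega(\log(n/\delta))$ random bits (Appendix~\ref{app:lower}). In this range our seed is within a factor $O(\log L)$ of the best possible, even among dense matrices. We do not remove that factor, and we do not improve the sparsity when $\eps>L^{-C}$. The constants are large and have not been optimized.

\paragraph{Technical overview.}
We hash the coordinates into smaller and smaller sets. The independence grows as the domain shrinks, so each stage costs about $L+\log(1/\eps)$ bits. The difficulty lies in the early stages, which are only $k$-wise independent with $k\ll\log d$. A $k$th trace moment then loses a factor $d^{1/k}$. A sparse sketch cannot afford this loss, because a single collision already changes a squared norm by $1/s$.

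We show that the loss need only multiply the part of a matrix polynomial that raises degrees. In our setting that part is small, because collisions are rare. The remaining error adds up over the stages, instead of multiplying. A final stage on a small domain, with $O(L)$-wise independence, gives the optimal dimension. For small $\eps$ there are too many layers for that final stage, so we hash the layers as well.

\paragraph{Further related work.}
Sparse OSEs originate with Clarkson and Woodruff~\cite{CW}. Cohen~\cite{Coh} reached sparsity $O(L/\eps)$ with an extra factor $L$ in the dimension. Chenakkod, Derezi\'nski and Dong~\cite{CDD}, building on~\cite{CDDR}, reached the optimal dimension with larger sparsity and logarithmic independence. Heidary states his theorem for full independence, but it follows from a trace moment of order $O(L)$. It therefore holds under $O(L)$-wise independence too. This gives the shortest seed for the Nelson--Nguyen parameters that we can extract from the literature; see Table~\ref{tab}. With $n$ and $1/\delta$ polynomial in $d$ and $\eps=d^{-0.1}$, Theorem~\ref{thm:main} shortens it from $O(\log^2d)$ to $O(\log d\log\log d)$ and also saves a factor $\sqrt{\log d}$ in sparsity.

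\begin{table}[ht]
\centering\small
\caption{Embeddings with $O((d+\log(1/\delta))/\eps^2)$ rows. Here $L'=L+\log(1/\eps)$. The seeds in the second and fourth rows include the standard reduction used in Section~\ref{sec:main}.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Column sparsity & Seed length\\
\midrule
Kane--Meka--Nelson~\cite{KMN}, $d=1$ only & dense & $O(\log n+L\log(L/\eps))$\\
Chenakkod--Derezi\'nski--Dong~\cite{CDD} & $O(L'^2/\eps+L'^3)$ & $O(\log n+L'^2)$\\
Mai--Rao~\cite{MR} & $O(L/\eps)$ & full independence\\
Consequence of Heidary~\cite{Hei} & $O(L/\eps)$ & $O(\log n+L'L)$\\
\textbf{Theorem~\ref{thm:main}} & $O(L/\eps)$, down to $O(\sqrt L/\eps)$ & $O(\log n+L'\log L)$\\
\bottomrule
\end{tabular}
\end{table}

H{\o}gsgaard et al.~\cite{HKLNS} saved a factor $\log(1/\eps)$ at sparsity nearly linear in $d$, by separating heavy and light coordinates. Beretta et al.~\cite{BBG} obtained sparsity $O(\sqrt{\log d})$ for the one-sided injectivity guarantee. Matrix concentration from few random bits is studied in~\cite{GLSS,DMVZ,ChW}.

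Several of our ingredients come from earlier work. Gradually increasing independence is due to Kane, Meka and Nelson~\cite{KMN} and Celis, Reingold, Segev and Wieder~\cite{CRSW}. Gopalan, Kane and Meka~\cite{GKM} use repeated hashing of variables for scalar sums. Treating a random matrix as a multiplication operator on low-degree functions follows Heidary~\cite{Hei} and Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW}. The matrix $\Xi$ below is the partial transpose introduced in~\cite{BKNPW}, and Lemma~\ref{lem:exchange} adapts estimates from both papers. The exponential weight in Lemma~\ref{lem:degree} is in the style of Combes and Thomas~\cite{CT}.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean, $L_2$ and operator norms, and $u_i^\top$ for the rows of $U$. For symmetric $X$, let $|X|=(X^2)^{1/2}$. For a finite family $W=(W_f)$ of matrices of one shape, set
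\[
 \col(W)=\Bigl\|\sum_fW_f^\top W_f\Bigr\|,\qquad
 \row(W)=\Bigl\|\sum_fW_fW_f^\top\Bigr\|,\qquad
 \chi(W)=\|\Xi(W)\|,
\]
where $\Xi(W)$ is the symmetric block matrix whose $(f',f)$ block is $W_fW_{f'}^\top$. None of these increases on passing to a subfamily. By Cauchy--Schwarz,
$|\sum_{f,f'}\langle W_f^\top y_{f'},H_{f'}^\top y'_f\rangle|\le\sqrt{\row(W)\row(H)}\,\|y\|\|y'\|$. Hence
\begin{equation}\label{eq:perturb}
 \chi(W)\le\row(W),\qquad
 \chi(W+H)\le\chi(W)+2\sqrt{\row(W)\row(H)}+\row(H).
\end{equation}
Put $N=(2^L/\eps)^{100}$. Until Section~\ref{sec:main} we assume $\eps\le1/2$ and $d\le n\le N^{3/100}$.

\subsection{Cascade construction}

Let $P$ be a power of two with
\begin{equation}\label{eq:P}
 P\ge\max\{L^{C_0},\eps^{-1/(100L)}\},\qquad \log P=O(\log N).
\end{equation}
Set $P_J=P$ and $\log P_{j-1}=\lfloor\frac32\log P_j\rfloor$, where $J\ge1$ is the least integer for which $P_0\ge N$. Define
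\[
 K_j=P_j^{100},\qquad k_j=\lceil\kappa\log P_0/\log P_j\rceil .
\]
The constants $\kappa$ and $C_0$ are fixed below.

A \emph{cascade with parameter $P$} starts with at most $K_0$ items, placed in distinct \emph{classes} indexed by $[K_0]$. At stage $j\in[J]$, each class $f\in[K_{j-1}]$ receives a uniform hash value $h_f\in[K_j]$ and a multiplier $w_f$. Classes with equal hash values are merged. There are two kinds of cascade.
\begin{itemize}
\item In a \emph{signed} cascade, $w_f=\sigma_f$ is a uniform sign.
\item In a \emph{thinning} cascade, $w_f=\xi_f\in\{0,1\}$ has mean $p_j=P_j/P_{j-1}\le2P_j^{-1/2}$. Classes with $\xi_f=0$ are deleted before the merge.
\end{itemize}
At stage $j$, the hash values are $(2k_j+4)$-wise independent, and so are the multipliers. These $2J$ families use independent seeds. If the items carry matrices $X_{0,f}$, the family evolves by
\[
 X_{j,c}=\sum_{f:h_f=c}w_fX_{j-1,f}.
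\]

The first condition in \eqref{eq:P} gives $\log P_0/\log P=O(L)$. Thus
\[
 J=O(\log L),\qquad k_J=O(L),\qquad \sum_{i\le j}k_i=O(k_j),
\]
with constants independent of $C_0$. Each stage uses $O(\log N)$ bits (Appendix~\ref{app:tools}), so a cascade uses $O(\log N\log L)$ bits.

We write \emph{w.h.p.} for ``except with probability at most $N^{-100}$''. Each single-stage estimate below fails with probability at most $K_0^{O(1)}P_0^{-\kappa/100}$ and is used $K_0^{O(1)}$ times, with absolute exponents. We fix $\kappa$ so that they all hold together w.h.p. Next we fix $\Gamma=L^{C_1}$ larger than each of the finitely many expressions $O((2^Jk_J)^{O(1)})$ that occur, with $C_1\ge2$. Finally we put $C_0=1000C_1$, so that $\Gamma\le P^{1/1000}$.

\subsection{Groups and layers}\label{sec:layers}

Fix $t\ge L^{C_0}$ and $\mu\ge t^6$. Let $M$ be the largest power of two not exceeding $\max\{1,d/\mu\}$, and let
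\[
 D=(d+L)/M .
\]
Then $L\le D\le3\mu$, and $D\ge\mu$ if $M>1$. Appendix~\ref{app:groups} proves the following weighted form of the load-balancing result of~\cite{CRSW}.

\begin{lemma}[Balanced groups]\label{lem:groups}
From $O(\log N\log L)$ bits, and without knowing $U$, one can sample $b:[n]\to[M]$ such that, with probability at least $1-\delta/100$, every group $b^{-1}(v)$ satisfies $\sum_{i:b(i)=v}\|u_i\|^2\le2D$.
\end{lemma}

We condition on this event. Run a signed cascade with parameter $P\ge\mu$ on the coordinates $[n]$. Let $f(i)\in[K_J]$ be the final class of $i$, and let $\sigma(i)$ be the product of the signs it received. The associated \emph{layer} is the matrix with $MK_J$ rows whose $i$th column has the single nonzero $\sigma(i)$, in row $(b(i),f(i))$. Start the cascade from the $M\times d$ matrices
\[
 W_{0,i}=e_{b(i)}u_i^\top .
\]
Then the $W_{J,f}$ are the blocks of the layer applied to $U$. The \emph{error} of the layer is $E=\sum_fW_{J,f}^\top W_{J,f}-I_d$.

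\section{Proof overview}

Theorem~\ref{thm:main} follows from two constructions. Each has $O((d+L)/\eps^2)$ rows and has distortion $O(\eps)$ with probability at least $1-\delta/2$.

\begin{proposition}[Moderate distortion]\label{prop:moderate}
Such an embedding exists with sparsity $\lceil L/\eps\rceil$ and seed length $O(\log N\log L+L\log(L/\eps))$.
\end{proposition}

Here we take $\lceil L/\eps\rceil$ layers and hash their classes once more. That last stage is a SparseStack whose coefficients are the matrices $W_{J,f}$ in place of the vectors $u_i^\top$. Its error is controlled by $\col$, $\row$ and $\chi$, so we must carry these three quantities through the cascade.

\begin{proposition}[Small distortion]\label{prop:small}
There is a constant $C_2$ such that the following holds for $\eps\le L^{-C_2}$. Let $\ell=L$, or suppose that
\begin{equation}\label{eq:gain}
 d\ge L^{C_2},\qquad\eps\ge d^{-2\sqrt L},\qquad \ell=\sqrt L+L/\log\min\{d,1/\eps\}.
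\end{equation}
Then such an embedding exists with sparsity $O(\ell/\eps)$ and seed length $O(\log N\log L)$.
\end{proposition}

Here we draw a long list of pairwise independent layers. A thinning cascade shortens the list and collects it into few classes, while preserving the mean, the variance and $\chi$. We then select whole classes. The gain in sparsity has a combinatorial source. After a few layers are set aside, any $L$ classes create a collision graph with $O(L)$ walks of length two from each vertex. Such a graph has norm $O(\sqrt L)$.

\paragraph{Proof organization.}
Section~\ref{sec:poly} develops the tail bound. Section~\ref{sec:stage} applies it to one stage, and Section~\ref{sec:cascade} to whole cascades. Sections~\ref{sec:moderate} and~\ref{sec:small} prove the two propositions, and Section~\ref{sec:main} combines them.

\section{Matrix polynomials under limited independence}\label{sec:poly}

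Let $z=(z_f)$ be finitely many independent variables, each with finitely many values. A vector-valued function of $z$ has an orthogonal Hoeffding decomposition $\psi=\sum_S\psi_S$. Here $\psi_S$ depends only on $z_S$ and is centered in each of those variables; its \emph{degree} is $|S|$. Let $X(z)$ be a matrix function of degree at most two. Multiplication by $X$ splits as $\sum_{u=-2}^2X_{[u]}$, where $X_{[u]}$ shifts the degree by $u$.

\subsection{A tail bound}

\begin{lemma}[Degree-weighted tail bound]\label{lem:degree}
Let $X$ have at most $n_0$ rows and columns, and let $\theta\ge1$ and $a>0$. Suppose that $X_{[u]}$ and $(X^\top)_{[u]}$ have norm at most $a\min\{1,\theta^{-u}\}$ on functions of degree at most $k$, for every $u$. If $\tilde z$ is $(2k+4)$-wise independent with the same marginals as $z$, then
\[
 \Pp\{\|X(\tilde z)\|>10a\}\le2n_0\theta^{-2k}.
\]
\end{lemma}

\begin{proof}
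Passing to the symmetric dilation, assume that $X$ is symmetric of order at most $2n_0$. Let $\Pi$ project onto degree at most $k$, and let $\Theta$ multiply the degree-$r$ component by $\theta^r$. The hypothesis gives $\|\Theta X\psi\|\le5a\|\Theta\psi\|$ whenever $\psi=\Pi\psi$. Define matrix functions by
\[
 F_0=I,\qquad F_{\nu+1}=\Pi(XF_\nu),\qquad R_\nu=XF_\nu-F_{\nu+1}.
\]
In the norm $(\E\|\cdot\|_F^2)^{1/2}$, induction gives $\|\Theta F_\nu\|\le\sqrt{2n_0}(5a)^\nu$. The components of $R_\nu$ have degree $k+1$ or $k+2$, so $\|R_\nu\|\le\sqrt{2n_0}\,\theta^{-k}(5a)^{\nu+1}$.

Suppose that at some point $z$ we have $v^\top X=\lambda v^\top$ with $\|v\|=1$ and $|\lambda|>10a$. Then $\lambda v^\top F_\nu=v^\top F_{\nu+1}+v^\top R_\nu$. The sample space is finite, so $\lambda^{-\nu}F_\nu(z)\to0$. Hence $v^\top=\sum_\nu\lambda^{-\nu-1}v^\top R_\nu$, and
\[
 1\le Z(z):=\sum_{\nu\ge0}(10a)^{-\nu-1}\|R_\nu(z)\|_F .
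\]
Each $\|R_\nu\|_F^2$ has degree at most $2k+4$, so it has the same mean under $\tilde z$ as under $z$. Minkowski's inequality gives $\E Z(\tilde z)^2\le2n_0\theta^{-2k}$. Now apply Markov's inequality.
\end{proof}

\subsection{Particles and flattenings}

Let $\cF=\bigoplus_SL_2(z_S)$ be the space of vector-valued tuples $(\psi_S)$, with no centering required. We regard each $f\in S$ as a \emph{particle} carrying the value $z_f$. For a centered matrix function $A(z_f)$, define operators on $\cF$ by
\[
 (A^+\psi)_S=\one\{f\in S\}A\psi_{S\setminus f},\quad
 (A^0\psi)_S=\one\{f\in S\}A\psi_S,\quad
 (A^-\psi)_S=\one\{f\notin S\}\E_{z_f}A\psi_{S\cup f}.
\]
The Hoeffding decomposition is an isometry $\iota$ into $\cF$ that sends degree to particle number. It is the tensor product of the one-variable maps $\psi\mapsto(\E\psi,\psi-\E\psi)$. In one variable, expanding $\E\langle\phi,A\psi\rangle$ shows that multiplication by $A$ equals $\iota^*(A^++A^0+A^-)\iota$.

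Now let $X=\sum_{f\ne f'}X_{ff'}(z_f,z_{f'})$, with each kernel centered in both variables. Such a kernel is a sum of products of centered functions. By the tensor structure, multiplication by $X$ equals
\[
 \iota^*\sum_{p,p'\in\{+,0,-\}}X^{pp'}\,\iota,
\]
where the first variable acts with type $p$ and the second with type $p'$. For a set $T$ of indices, let $X_T$ be the sum over $f\in T$, $f'\notin T$. For a uniformly random $T$,
\begin{equation}\label{eq:decouple}
 X=4\E_TX_T .
\end{equation}

The \emph{$(p,p')$-flattening} of the kernel is the operator obtained as follows. The pair $(f,z_f)$ joins the row index if $p=+$ and the column index if $p=-$, with the $L_2$ norm in $z_f$. If $p=0$, the pair is held fixed and we maximize the norm over it. The pair $(f',z_{f'})$ is treated in the same way according to $p'$. The kernel may be extended arbitrarily to $f=f'$.

\begin{lemma}\label{lem:flat}
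On at most $k$ particles, $\|X^{pp'}\|$ is at most $4(k+1)^2$ times the norm of the $(p,p')$-flattening. For a centered linear sum $\sum_fA_f(z_f)$, the same holds with the factor $k+1$.
\end{lemma}

\begin{proof}
Let $\mathfrak a$ remove a particle and record it: $(\mathfrak a\psi)(f,z_f;S)=\one\{f\notin S\}\psi_{S\cup f}$. On $r$ particles it has norm $\sqrt r$. Let $F_p$ be the $p$-flattening of a linear sum, tensored with the identity; for $p=0$ it is block diagonal. The three pieces of the sum are $\mathfrak a^*F_+$, $\mathfrak a^*F_0\mathfrak a$ and $F_-\mathfrak a$.

For $X_T$, apply this factorization in each of the two tensor factors given by $T$ and its complement. This yields a submatrix of the flattening, composed with at most four maps of norm at most $\sqrt{k+1}$. Then use \eqref{eq:decouple}.
\end{proof}

\subsection{A sharper estimate for removing a particle}

Suppose the variables are indexed by pairs $\alpha=(\gamma,f)$, where $\gamma$ names a layer. Let $x_\alpha(z_\alpha)\in\R^B$ be centered with covariance at most $\rho I$. For $\beta=(\gamma',c)$, put $x_\alpha(\beta)=\one\{\gamma=\gamma'\}x_\alpha(c)$. Given matrices $G_\alpha$, write $G_\beta^p=\sum_\alpha(x_\alpha(\beta)G_\alpha)^p$.

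\begin{lemma}\label{lem:exchange}
Suppose each layer of $G$ has $\row\le D'$, and each union of at most two layers has $\chi\le\chi'$. If $\psi$ has at most $k$ particles, then
\[
 \sum_\beta\|G_\beta^-\psi\|^2\le\rho(D'+2k\chi')\|\psi\|^2 .
\]
\end{lemma}

\begin{proof}
The adjoint sends $\phi=(\phi_\beta)$ to the tuple with components $\sum_{\alpha\in S}\sum_\beta x_\alpha(\beta)G_\alpha^\top\phi_{\beta,S\setminus\alpha}$. Expand its squared norm as a sum over $\alpha,\alpha'\in S$. The terms with $\alpha=\alpha'$ total at most $\rho D'\|\phi\|^2$.

For the other terms, fix $S'=S\setminus\{\alpha,\alpha'\}$ and $z_{S'}$, and put
\[
 y_{\beta\beta'}(\alpha')=\one\{\alpha'\notin S'\}\,\E_{z_{\alpha'}}\bigl[x_{\alpha'}(\beta')\phi_{\beta,S'\cup\alpha'}\bigr].
\]
The vector $y_{\beta\beta'}$ is supported on the layer of $\beta'$. Averaging over $z_\alpha$ and $z_{\alpha'}$ gives
\[
 \sum_{\beta,\beta'}\sum_{\alpha\ne\alpha'}
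 \bigl\langle G_\alpha^\top y_{\beta\beta'}(\alpha'),G_{\alpha'}^\top y_{\beta'\beta}(\alpha)\bigr\rangle
 \le2\chi'\sum_{\beta,\beta'}\|y_{\beta\beta'}\|^2,
\]
because deleting the diagonal blocks of $\Xi$ at most doubles its norm. The covariance bound gives $\sum_{\beta'}\|y_{\beta\beta'}(\alpha')\|^2\le\rho\,\E_{z_{\alpha'}}\|\phi_{\beta,S'\cup\alpha'}\|^2$. Sum over $S'$ and $\alpha'$. Each component of $\phi$ is counted at most $k$ times.
\end{proof}

\section{One stage of a cascade}\label{sec:stage}

In this section $P,K,k,p$ stand for $P_j,K_j,k_j,p_j$. There are at most $P^{150}$ incoming classes, and $K=P^{100}$. All matrices have at most $K_0^3$ rows and columns. We treat deletion and merging separately. A merge is \emph{unsigned} if every $\sigma_f$ is replaced by $1$.

\begin{lemma}[Deletion]\label{lem:thin}
For symmetric $X_f$ with $\|X_f\|\le R$, w.h.p.
\[
 \Bigl\|\sum_f(\xi_f-p)X_f\Bigr\|=O(k)\Bigl(R+P^{1/100}\sqrt{p\col(X)}\Bigr).
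\]
\end{lemma}

\begin{proof}
The flattenings have norms at most $R$ for type $0$ and $\sqrt{p\col(X)}$ for types $\pm$. Use Lemmas~\ref{lem:flat} and~\ref{lem:degree} with $\theta=P^{1/100}$.
\end{proof}

Call a family $A$ \emph{bounded} if $\max_f\|A_f\|\le1$, $\col(A)\le P^5$ and $\row(A)\le P^{80}$. For $z=(h,\sigma)$ and $z'=(h',\sigma')$, consider kernels
\begin{equation}\label{eq:kernel}
 g(z,z')=\sigma^{e}\sigma'^{e'}\one\{h=h'\}\,\omega_h,\qquad e,e'\in\{0,1\}.
\end{equation}
Here either $\omega_h=1$ for all $h$, or $\omega_h$ is the $h$th basis vector of $\R^K$. Let $g^\circ$ be $g$ centered in both variables.

\begin{lemma}[Collision sums]\label{lem:collision}
If $A$ and $B$ are bounded, then w.h.p.\ $\|\sum_{f\ne f'}g^\circ(z_f,z_{f'})\otimes A_f^\top B_{f'}\|=O(k^2)$.
\end{lemma}

\begin{proof}
Each flattening is the tensor product of one of $g^\circ$ and one of $(A_f^\top B_{f'})$. Their norms are bounded as follows.
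\[
\begin{array}{c|cccc}
 &(0,0)&(\pm,0),(0,\pm)&(+,+),(-,-)&(+,-),(-,+)\\\hline
 g^\circ&4&2P^{-50}&P^{-50}&P^{-100}\\
 A_f^\top B_{f'}&1&P^{40}&P^{42.5}&P^{80}
\end{array}
\]
The first three entries for $g^\circ$ are supremum and $L_2$ bounds. For the last entry, the flattening of $g$ is a direct sum over hash values of rank-one operators of norm $1/K$. Centering compresses it.

For the second row, sum over one index at a time. For example, the $(+,+)$-flattening has squared norm $\|\sum_{f,f'}B_{f'}^\top A_fA_f^\top B_{f'}\|\le\row(A)\col(B)$. By Cauchy--Schwarz, the two flattenings in the last column have norms at most $\sqrt{\row(A)\row(B)}$ and $\sqrt{\col(A)\col(B)}$.

Thus every flattening has norm at most $4$, and those that change the particle number have norm at most $P^{-2}$. The same is true of the transpose. Apply Lemmas~\ref{lem:flat} and~\ref{lem:degree} with $\theta=P$.
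\end{proof}

A merge can increase the norm of a block by a factor of order $k$, and we cannot lose that factor at every stage. Part (b) of the next lemma shows that the large eigenvalues of \emph{all} blocks together are bounded.

\begin{lemma}[Merging]\label{lem:merge}
Let $X_f$ be symmetric with $\|X_f\|\le1$ and $\col(X)\le P^5$. If the merge is unsigned, assume also $\|\sum_fX_f\|\le P^5$. Put $X'_c=\sum_{h_f=c}\sigma_fX_f$. Let $X''_c$ be the part of $X_c'$ belonging to eigenvalues of modulus greater than $2$. Then w.h.p.
\[
 \text{\rm(a)}\ \ \Bigl\|\sum_cX_c'^2-\sum_fX_f^2\Bigr\|=O(k^2),\qquad\qquad
 \text{\rm(b)}\ \ \Bigl\|\sum_c|X''_c|\Bigr\|=O(k^4).
\]
\end{lemma}

\begin{proof}
We first claim that for each $\nu\ge1$ and either choice of $\omega$, w.h.p.
\begin{equation}\label{eq:power}
 \Bigl\|\sum_{f\ne f'}\one\{h_f=h_{f'}\}\,\omega_{h_f}\otimes(\sigma_fX_f)(\sigma_{f'}X_{f'})^\nu\Bigr\|=O(k^2).
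\end{equation}
The kernel has the form \eqref{eq:kernel}, and Lemma~\ref{lem:collision} handles $g^\circ$. It remains to treat $g-g^\circ=\E_{z'}g+\E_zg-\E g$. Each of these three functions has norm at most $1/K$ at every point.

If $\E_{z'}g\ne0$, then $\nu$ is even or the merge is unsigned. In either case $\|\sum_fX_f^\nu\|\le P^5$. By Cauchy--Schwarz over $f$, the contribution of $\E_{z'}g$ is at most
\[
 K^{-1}P^{75}\col\Bigl(\bigl(X_f\textstyle\sum_{f'\ne f}X_{f'}^\nu\bigr)_f\Bigr)^{1/2}\le2P^{-25}P^{7.5}\le1 .
\]
The other two functions vanish unless the merge is unsigned. Then $\E_zg$ is handled in the same way, and $\E g$ contributes at most $2P^{10}/K$. This proves \eqref{eq:power}. The case $\nu=1$, $\omega=1$ is (a).

For (b), fix $c$ and write $A_f=\sigma_fX_f$, with $f$ ranging over $h^{-1}(c)$. Suppose $X'_cv=\lambda v$ with $|\lambda|>2$. Then $v=(\lambda-A_f)^{-1}\sum_{f'\ne f}A_{f'}v$ for every $f$. Substituting this into $\lambda v=\sum_fA_fv$ gives
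\[
 \lambda v=\sum_{\nu\ge1}\lambda^{-\nu}Z_{\nu,c}^\top v,\qquad
 Z_{\nu,c}=\sum_{f\ne f'}A_{f'}A_f^\nu .
\]
Hence $X''_c=\sum_\nu Z_{\nu,c}^\top Q_{\nu,c}$ for matrices with $\|Q_{\nu,c}\|\le2^{-\nu}$. Transpose this identity and stack over $c$ to get
\[
 \col(X'')^{1/2}\le\sum_{\nu\ge1}2^{-\nu}\col\bigl((Z_{\nu,c})_c\bigr)^{1/2}.
\]
For $\nu\le K$, the last factor is $O(k^2)$ by \eqref{eq:power} with basis vectors $\omega$. For $\nu>K$, use the trivial bound $K^3$. Thus $\col(X'')=O(k^4)$. Finally, $|X_c''|\preceq X_c''^2$.
\end{proof}

Let $\sS$ be the matrix of a merge, so $\sS_{cf}=\sigma_f\one\{h_f=c\}$, and let $\sS^\circ=\sS-\E\sS$. For a signed merge, $\sS^\circ=\sS$. In the next lemma, the family may also consist of two parts that are merged separately; then $\sS$ is block diagonal.

\begin{lemma}[Stability of $\chi$]\label{lem:chi}
Suppose $\|W_f\|\le R$ and $\row(W),\col(W)\le V$, where $R\ge1$ and $1\le V\le P^4$. Then w.h.p.\ $\chi(\sS^\circ W)\le\chi(W)+O(k^2R\sqrt V)$.
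\end{lemma}

\begin{proof}
Write $\Xi=\Xi(W)$, and let $A_f$ be the $f$th block row of $|\Xi|^{1/2}$. For every scalar matrix $Q$ we have $\Xi(QW)=(Q\otimes I)\Xi(Q\otimes I)^\top$. Also $(\Xi^2)_{ff}=\sum_{f'}W_{f'}W_f^\top W_fW_{f'}^\top$. Each of these blocks has norm at most $R^2V$, and their sum has norm at most $V^2$. For a unit vector $x$,
\[
 x^\top A_fA_f^\top x=x^\top|\Xi|_{ff}x\le(x^\top(\Xi^2)_{ff}x)^{1/2}.
\]
These facts give, with no restriction on $V$,
\begin{equation}\label{eq:sqrt}
 \chi(QW)\le\col(QA),\qquad\col(A)=\chi(W)\le V,\qquad\|A_f\|^2\le R\sqrt V .
\end{equation}
By Cauchy--Schwarz they also give $\row\le P^{75}V$ for each part of $A$. So each part of $A/(R\sqrt V)^{1/2}$ is bounded. Within a part, $\sS^{\circ\top}\sS^\circ$ has diagonal entries at most $1$ and off-diagonal entries $g^\circ(z_f,z_{f'})$, with $\omega=1$. Lemma~\ref{lem:collision} therefore gives $\col(\sS^\circ A)\le\col(A)+O(k^2R\sqrt V)$.
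\end{proof}

\section{Controlling a whole cascade}\label{sec:cascade}

From now on $P$ again denotes the parameter of the cascade.

\subsection{Matrix estimates}

\begin{proposition}[Signed cascades]\label{prop:signed}
Suppose $\|X_{0,f}\|\le1$ and $\row(X_0),\col(X_0)\le V\le P^2$. Then w.h.p.\ the sums $\sum_fX_{j,f}^\top X_{j,f}$ and $\sum_fX_{j,f}X_{j,f}^\top$ stay within $\Gamma$ of their initial values. If two copies of $X_0$ pass through two signed cascades, then w.h.p.\ $\chi$ of their union increases by at most $\Gamma\sqrt{V+\Gamma}$. The two cascades may be correlated within each stage.
\end{proposition}

\begin{proof}
For the first assertion, dilation lets us assume that the matrices are symmetric. Define an auxiliary family by $Y_0=X_0$. To obtain $Y_j$, apply stage $j$ to $Y_{j-1}$ and remove from each block its eigenvalues of modulus greater than $2^j$.

Apply Lemma~\ref{lem:merge} to $Y_{j-1}/2^{j-1}$. By (a), and because removal only decreases squares, $\col(Y_j)\le V+\Gamma$ throughout. So the lemma remains applicable. By (b), the absolute values of the matrices removed at stage $j$ have a sum of norm $O(2^jk_j^4)$. By linearity, $X_{j,c}-Y_{j,c}$ is a combination of removed matrices with coefficients in $\{0,\pm1\}$. Therefore
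\begin{equation}\label{eq:blocks}
 \|X_{j,c}\|\le\Gamma_0:=O(2^Jk_J^4)\qquad\text{for all }j,c.
\end{equation}
Now apply Lemma~\ref{lem:merge}(a) to $X_{j-1}/\Gamma_0$ at each stage. The total change is $O(Jk_J^2\Gamma_0^2)\le\Gamma$. The last assertion follows from \eqref{eq:blocks} and $J$ applications of Lemma~\ref{lem:chi}.
\end{proof}

\begin{proposition}[Thinning cascades]\label{prop:thin}
Let $X_{0,f}$ be symmetric of norm at most $1$. Suppose $\|\sum_fX_{0,f}\|$ and $\col(X_0)$ are at most $P_0P^{1/100}$. Then w.h.p.\ $\|X_{J,c}\|\le\Gamma$ for all $c$, and
\[
 \Bigl\|\frac1P\sum_cX_{J,c}^\nu-\frac1{P_0}\sum_fX_{0,f}^\nu\Bigr\|\le P^{-1/20}\quad(\nu=1,2),\qquad
 \frac{\chi(X_J)}P\le\frac{\chi(X_0)}{P_0}+P^{-1/20}.
\]
\end{proposition}

\begin{proof}
Consider a family $X$ entering stage $j$ with
\begin{equation}\label{eq:invariant}
 \|X_f\|\le\Gamma,\qquad \Bigl\|\sum_fX_f\Bigr\|,\ \col(X)\le2P_{j-1}P^{1/100}.
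\end{equation}
By Lemma~\ref{lem:thin}, deletion multiplies $\sum X_f$ and $\sum X_f^2$ by $p_j$, up to an error $P_j^{0.6}$. Both sums then have norm at most $3P_j^{1.01}$, so Lemma~\ref{lem:merge} applies to the rescaled survivors. The merge preserves the first sum and changes the second by $O(k_j^2\Gamma^2)$. Hence the normalized sums change by at most $P_j^{-0.1}$.

Apply this first to the auxiliary family $Y_j$ from the preceding proof. Removing eigenvalues changes its sum by at most $\Gamma$ and decreases its sum of squares. Since $\sum_j2P_j^{-0.1}\le P^{-1/20}$, condition \eqref{eq:invariant} holds for $Y$ at every stage. This gives \eqref{eq:blocks} as before. The same induction now applies to $X$, and proves the assertions on norms and sums.

For $\chi$, take $A_f$ as in \eqref{eq:sqrt} for the family entering stage $j$. Then $\|A_f\|^2\le P_j^{0.76}$ and $p_j\col(A)\le2P_j^{1.01}$. Apply Lemma~\ref{lem:thin} to the matrices $A_f^\top A_f$. It shows that after deletion, $\chi$ is at most
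\[
 \Bigl\|\sum_f\xi_fA_f^\top A_f\Bigr\|\le p_j\chi(X)+P_j^{0.9}.
\]
By Lemma~\ref{lem:chi}, the centered merge adds at most $P_j^{0.6}$. The actual merge differs from it by the constant family $K_j^{-1}\sum_f\xi_fX_f$, whose $\row$ is at most $P_j^{-90}$. By \eqref{eq:perturb} this adds at most $1$. So the normalized value of $\chi$ grows by at most $2P_j^{-0.1}$ at stage $j$.
\end{proof}

\subsection{Counting estimates}

For a set of classes entering a stage, its number of \emph{merges} is the number of its undeleted classes minus the number of their distinct images. This number is monotone in the set.

\begin{lemma}\label{lem:count}
\begin{enumerate}[label=\rm(\alph*)]
\item Let at most $P_j^{20}$ classes be specified before stage $j$. Given the past, they have at least $x$ merges with probability at most $P_j^{-x}$, for each integer $0\le x\le k_j$. In particular, w.h.p.\ they have fewer than $k_j$. The classes may belong to several cascades whose hash values are jointly $(2k_j+4)$-wise independent.
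\item Let $y_j\ge0$ be an integer determined by the first $j$ stages. Suppose that $\Pp\{y_j\ge x\mid\text{past}\}\le P_j^{-x/10}$ for $0\le x\le k_j$. Then $\Pp\{\sum_jy_j\log P_j\ge u\}\le2^{1-u/20}+N^{-100}$.
\item In a thinning cascade, a fixed set $\cA$ of items w.h.p.\ meets at most $\Gamma|\cA|P_j/P_0+P_j^{1/20}$ classes after stage $j$, for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If there are $x$ merges, some forest with $x$ edges has equal hash values along every edge. There are at most $P_j^{40x}$ forests, and each has probability $K_j^{-x}$.

(b) The conditional mean of $P_j^{\min\{y_j,k_j\}/20}$ is at most $1+2P_j^{-1/20}$. The product of these bounds is at most $2$. Apply Markov's inequality, and note that w.h.p.\ $y_j<k_j$ for all $j$.

(c) Let $c_j$ be the number of classes. Lemma~\ref{lem:thin}, applied to scalar indicators, gives $c_j\le2p_jc_{j-1}+P_j^{0.03}$. By induction, $c_j\le2^j|\cA|P_j/P_0+2P_j^{0.03}$.
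\end{proof}

When we apply (b), the tail bound for $y_j$ may rest on a size bound from (c). We then set $y_j=0$ if that size bound has failed.

\subsection{The error of one layer}

Call coordinate $i$ \emph{heavy} if $\|u_i\|>1/t$. A group contains at most $q:=2Dt^2\le\mu^2$ heavy coordinates. Two coordinates \emph{collide} in a layer if they occupy the same row. Let $\sA_{ii'}=\sigma(i)\sigma(i')$ if $i\ne i'$ are heavy and collide, and let $\sA_{ii'}=0$ otherwise. Let $r_v$ be the number of heavy coordinates of group $v$ that collide with another heavy coordinate. The matrix $\sA$ is block diagonal over the groups, and its $v$th block has absolute row sums at most $r_v$.

\begin{lemma}\label{lem:layer}
Write $E=U^\top\sA U+R$. Then w.h.p.\ $\|R\|\le3\Gamma/t$, and the part of $W_J$ that comes from the light coordinates has $\col\le2$. Moreover, $\Pp\{r_v\ge r\}\le2P^{-r/40}+N^{-100}$.
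\end{lemma}

\begin{proof}
Let $X_{0,i}$ be the $M\times2d$ matrix $(W_{0,i},\,0)$ for heavy $i$, and $(0,\,tW_{0,i})$ for light $i$. Proposition~\ref{prop:signed} applies with $V=q\le P^2$. Read its conclusion for $\sum X^\top X$ block by block. The heavy--light term has norm at most $\Gamma/t$, and the light--light error is at most $\Gamma/t^2$. The heavy--heavy error is $U^\top\sA U$.

Finally, $r_v$ is at most twice the total number of merges among the classes that contain heavy coordinates of group $v$. Apply Lemma~\ref{lem:count}(a) and (b).
\end{proof}

\section{Moderate distortion}\label{sec:moderate}

\begin{proof}[Proof of Proposition~\ref{prop:moderate}]
Let $t$ be the least power of two that is at least $(L/\eps)^{C_0}$. Set $\mu=P=t^6$ and $s=\lceil L/\eps\rceil$. Build $s$ layers on the same groups. At stage $j$, generate the variables of all $s$ cascades with joint $(2k_j+4)$-wise independence. Let $W_{\gamma f}$ be the final blocks of layer $\gamma$.

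Let $B$ be the least power of two that is at least $D/(\eps L)$, and let $\rho=1/B$. Give each $\alpha=(\gamma,f)$ a uniformly random signed basis vector $x_\alpha\in\R^B$, with $(2L+4)$-wise independence. In layer $\gamma$, the $i$th column of $\Phi$ is
\[
 s^{-1/2}\sigma_\gamma(i)\,e_{b(i)}\otimes x_{\gamma,f_\gamma(i)} .
\]
There are $sMB=O((d+L)/\eps^2)$ rows and $s$ nonzeros per column. The vectors $x_\alpha$ cost $O(L\log t)$ bits, so the seed length is as claimed. We have
\begin{equation}\label{eq:total}
 s(U^\top\Phi^\top\Phi U-I)=\sum_\gamma E_\gamma+X,\qquad
 X=\sum_\gamma\sum_{f\ne f'}\langle x_{\gamma f},x_{\gamma f'}\rangle W_{\gamma f}^\top W_{\gamma f'}.
\end{equation}
By Lemma~\ref{lem:count}(a), w.h.p.\ every group satisfies $\sum_\gamma r_{\gamma,v}\le\Lambda:=2\sum_jk_j=O(L)$. With Lemma~\ref{lem:layer}, this gives $\|\sum_\gamma E_\gamma\|\le\Lambda+3s\Gamma/t=O(L)$. We condition on the cascades and show that $\|X\|=O(L)$.

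\paragraph{Step 1: separate the heavy collisions.}
Write $W=G+H$, where $H$ comes from the heavy coordinates that collide with another heavy coordinate in the given layer. Factor $H_\alpha=Q_\alpha V_\alpha$ as follows. Each such coordinate $i$ of class $\alpha=(\gamma,f)$ contributes the column $r_{\gamma,b(i)}^{-1/2}e_{b(i)}$ to $Q_\alpha$ and the row $r_{\gamma,b(i)}^{1/2}\sigma_\gamma(i)u_i^\top$ to $V_\alpha$. Then
\begin{equation}\label{eq:factor}
 \sum_fQ_{\gamma f}Q_{\gamma f}^\top\preceq I\quad\text{for each }\gamma,\qquad
 \sum_\alpha V_\alpha^\top V_\alpha\preceq\Lambda I .
\end{equation}
The other heavy coordinates occupy distinct rows. So each layer of $G$ has $\col\le(1+\sqrt2)^2\le6$.

We claim that Lemma~\ref{lem:exchange} applies to $G$ with $D'=O(D)$ and $\chi'=O(D/L)$. If $M=1$, the blocks are row vectors. Then a layer has $\row\le6d$, two layers have $\chi=\col\le12$, and $D\ge L$.

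Suppose $M>1$, so that $D\ge t^6$. Initially $\row(W_0)\le2D$. Also $\chi(W_0)\le1$, because $\|U\|\le1$ and
\[
 y^\top\Xi(W_0)y'=\sum_{v,v'}\Bigl\langle\sum_{b(i)=v}y'_i(v')u_i,\ \sum_{b(i')=v'}y_{i'}(v)u_{i'}\Bigr\rangle .
\]
By Proposition~\ref{prop:signed}, each layer of $W$ has $\row\le3D$, and any two layers have $\chi\le2+\Gamma\sqrt{3D}$. Each layer of $H$ has $\row\le\Lambda$ by \eqref{eq:factor}. The claim follows from \eqref{eq:perturb}.

\paragraph{Step 2: bound the linear pieces.}
Treat the $x_\alpha$ as independent, and let $\psi$ be a unit vector with at most $L+2$ particles. Each particle lies in one bucket $\beta=(\gamma,c)$. Let $n_\beta$ count the particles in $\beta$. Cauchy--Schwarz over those particles gives
\[
 \|G_\beta^0\psi\|^2\le6\langle\psi,n_\beta\psi\rangle,\qquad
 \|G_\beta^+\psi\|^2\le6\rho\langle\psi,(n_\beta+1)\psi\rangle .
\]
For $H$, let $o_\alpha^p$ be the operator $(x_\alpha(c)^p)_{c\in[B]}$. Its norm is at most $1$ for $p\in\{+,0\}$ and at most $\sqrt\rho$ for $p=-$. By \eqref{eq:factor},
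\[
 \sum_\beta\|H_\beta^p\psi\|^2\le\sum_\alpha\|(o_\alpha^p\otimes V_\alpha)\psi\|^2\le\Lambda\max_\alpha\|o_\alpha^p\|^2 .
\]
Put $W_\beta^\bullet=W_\beta^++W_\beta^0$. For every set $\mathcal B$ of buckets, these bounds and Lemma~\ref{lem:exchange} give
\begin{equation}\label{eq:linear}
 \sum_{\beta\in\mathcal B}\|W^\bullet_\beta\psi\|^2=O(L+\rho|\mathcal B|),\qquad
 \sum_\beta\|W_\beta^-\psi\|^2=O(\rho D)=O(\eps L).
\end{equation}
They hold equally for the operators $W^p_{\beta,T}$ in which $\alpha$ is restricted to a set $T$.

\paragraph{Step 3: bound the quadratic form.}
Let $\phi,\psi$ be unit vectors with at most $L+2$ particles. By \eqref{eq:decouple}, it suffices to bound
\[
 \sum_\beta\bigl\langle(W^\bullet_{\beta,T}+W^-_{\beta,T})\phi,\ (W^\bullet_{\beta,T^c}+W^-_{\beta,T^c})\psi\bigr\rangle .
\]
There are $sB$ buckets. So by \eqref{eq:linear}, the three terms containing $W^-$ total $O(\sqrt{s\eps L}+\eps L)=O(L)$.

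For the last term, let $I_{\beta,T}$ be multiplication by the indicator that $\beta$ holds a particle from $T$. Then $W^\bullet_{\beta,T}=I_{\beta,T}W^\bullet_{\beta,T}$, and $I_{\beta,T}$ commutes with the operators of $T^c$. The term therefore equals
\[
 \sum_\beta\bigl\langle W^\bullet_{\beta,T}I_{\beta,T^c}\phi,\ W^\bullet_{\beta,T^c}I_{\beta,T}\psi\bigr\rangle .
\]
Once the particles of $T^c$ are fixed, at most $L+2$ of the indicators $I_{\beta,T^c}$ are nonzero. So \eqref{eq:linear} gives $\sum_\beta\|W^\bullet_{\beta,T}I_{\beta,T^c}\phi\|^2=O(L)$. The same holds on the other side, and this term is $O(L)$ too.

Thus every $X_{[u]}$ has norm $O(L)$ on degree at most $L$. Lemma~\ref{lem:degree}, with $\theta=2$ and $k=L$, gives $\|X\|=O(L)$ except with probability $2d4^{-L}$. By \eqref{eq:total} the distortion is $O(\eps)$. The failure probabilities sum to less than $\delta/2$.
\end{proof}

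\section{Small distortion}\label{sec:small}

This section proves Proposition~\ref{prop:small}. We take $C_2$ large in terms of $C_0$. Note that $\sqrt L\le\ell\le L$. Set
\[
 t=L^{C_0},\qquad\mu=\eps^{-1/100},\qquad s=\lceil\ell/\eps\rceil .
\]
Let $K$ be the least power of $2^{100}$ that is at least $D/(\eps\ell)$. Then $K\ge1/\eps$. All layers use the same groups, and their signed cascades have parameter $K^{1/100}\ge\mu$. Each layer has $MK$ rows.

The symbols $P,P_j,k_j,J$ now refer to a thinning cascade. Its parameter $P$ is the least power of two that is at least $\max\{t^{300},\eps^{-1/(100L)}\}$. Thus $P\le1/\eps$ and $N\le P_0\le N^{3/2}$. The embedding is built in three steps.
\begin{enumerate}
\item Draw $sP_0$ layers whose seeds are uniform and pairwise independent.
\item Run the thinning cascade with these layers as its items.
\item Keep each final class with probability $1/P$, using $(2L+4)$-wise independent bits. Stack the $s'$ layers in the kept classes and divide by $\sqrt{s'}$.
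\end{enumerate}
If $s'\notin[s/2,2s]$, output zero. After padding, there are $2sMK=O((d+L)/\eps^2)$ rows and at most $2s$ nonzeros per column. The first two steps use $O(\log N\log L)$ bits. The third uses $O(L\log P)=O(L\log L+\log(1/\eps))$ bits.

\subsection{The initial list}

Let $E_a,\sA_a,R_a,r_{a,v}$ be the quantities of Lemma~\ref{lem:layer} for layer $a$. By that lemma and a union bound, except with probability $N^{-90}$, all $a$ and $v$ satisfy
\begin{equation}\label{eq:each}
 \|R_a\|\le3\Gamma/t,\qquad r_{a,v}=O\bigl(\log N/\log(1/\eps)\bigr)=O(\ell).
\end{equation}

Two coordinates of one group collide with probability at most $2/K$, by a union bound over the stages. Coordinates of different groups never collide. The first-stage signs are $4$-wise independent, and independent of the layer's other choices. So the terms of $E_a$ indexed by different pairs $\{i,i'\}$ are centered and orthogonal. For every matrix $Y$ it follows that
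\begin{align*}
 \E E_a^2&\preceq\frac4K\sum_{b(i)=b(i')}\|u_{i'}\|^2u_iu_i^\top\preceq\frac{8D}KI,\\
 \E\langle E_a,Y\rangle^2&\le\frac2K\sum_{i<i'}\bigl(u_i^\top(Y+Y^\top)u_{i'}\bigr)^2\le\frac4K\|Y\|_F^2 .
\end{align*}
The same bounds hold for $U^\top\sA_aU$.

Consider the entries of these two matrices, the pairwise products of those entries, and the indicators of the events ``$r_{a,v}\ge r$'' and ``$i,i'$ collide''. These are at most $10n^4$ statistics, each bounded by $4n^2$. By Chebyshev's inequality, all their averages over the list are within $P_0^{-1/3}$ of their means, except with probability $160n^8P_0^{-1/3}\le\delta/100$.

We condition on these events. We have $s/K\le2\ell^2/D$, $D\ge L$ and $sd^2P_0^{-1/3}\le1$. Using Lemma~\ref{lem:cov} for $\chi$, we obtain
\begin{equation}\label{eq:list}
 \Bigl\|\sum_aE_a\Bigr\|=O(P_0),\qquad\col(E)=O(\ell^2P_0),\qquad\chi(E)=O(\ell^2P_0/L).
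\end{equation}
The first two bounds also hold for the family $R$. Let $\cA_{ii'}$ be the set of layers in which the heavy coordinates $i,i'$ collide, and put $r_0=10^5$. Then
\begin{equation}\label{eq:rare}
 |\cA_{ii'}|\le\frac{5\ell^2P_0}D,\qquad
 |\{a:r_{a,v}\ge r\}|\le P_0\bigl(\eps^{r/5000}+P_0^{-1/4}\bigr)\quad(r\ge r_0).
\end{equation}
The second bound uses the tail estimate $2\eps^{r/4000}+N^{-100}$ from Lemma~\ref{lem:layer}, together with $s\le\eps^{-2}$.

\subsection{The collision graph}

\begin{lemma}\label{lem:graph}
Except with probability $N^{-90}$ over the thinning cascade, the following holds. Take any $L$ final classes and any coefficients $c_a\in[-1,1]$ for the layers in them. Then $\|\sum_ac_a\sA_a\|=O(\ell)$.
\end{lemma}

\begin{proof}
It suffices to treat one group $v$ and take a union bound. Write $r_a=r_{a,v}$. Call layer $a$ \emph{exceptional} if $r_a\ge r_0$, and \emph{ordinary} otherwise.

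\paragraph{Step 1: the surviving exceptional layers have $\sum r_a=O(\ell)$.}
Let $j_0$ be the first $j$ with $P_{j-1}\le P_0^{1/4}$. Then $j_0=O(1)$ and $j_0\le J$. For $j_0\le j\le J$, put
\[
 \tau_j=\frac{5000\log P_{j-1}}{\log(1/\eps)},\qquad
 \cA^{(j)}=\{a:r_a\ge\max\{r_0,\tau_j\}\}.
\]
By \eqref{eq:rare}, $|\cA^{(j)}|\le2P_0/P_{j-1}$. By Lemma~\ref{lem:count}(c), this set meets at most $P_j^{1/10}$ of the classes entering stage $j$. Let $y_j$ of these survive that stage. Given the past,
\[
 \Pp\{y_j\ge x\}\le(P_j^{1/10}p_j)^x\le P_j^{-x/10}\qquad(x\le k_j).
\]
Let $m_j$ be the number of merges at stage $j$ among the classes that contain exceptional layers. Since $\tau_J\le r_0$, these layers form the set $\cA^{(J)}$. By Lemma~\ref{lem:count}(c), part (a) of that lemma applies to $m_j$.

At most $y_j+\sum_{i<j}m_i$ layers of $\cA^{(j)}$ survive. Assign each exceptional layer to the first $\cA^{(j)}$ that contains it. Then $r_a=O(\tau_j)$, by minimality if $j>j_0$ and by \eqref{eq:each} if $j=j_0$. The $\tau_j$ decrease geometrically. Hence, with $y_j=0$ for $j<j_0$,
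\[
 \sum_{a\text{ exceptional, surviving}}r_a
 =O\!\left(\frac{\sum_j(y_j+m_j)\log P_j}{\log(1/\eps)}\right)
 =O\!\left(\frac{\log N}{\log(1/\eps)}\right)=O(\ell).
\]
The middle bound is Lemma~\ref{lem:count}(b), applied to $y_j$ and to $m_j$.

\paragraph{Step 2: few layers near a coordinate share a class.}
For heavy $i$, let $\cA_i=\bigcup_{i'}\cA_{ii'}$. By \eqref{eq:rare}, $|\cA_i|\le10\ell^2t^2P_0$. By Lemma~\ref{lem:count}, $\cA_i$ meets at most $P_j^2$ classes after stage $j$, and these contain at most $P_j^2+O(L)$ of its layers.

Call $i'$ a \emph{neighbor} of $i$ after stage $j$ if some layer of $\cA_{ii'}$ has survived that far. By \eqref{eq:each}, $i$ has at most $P_j^3$ neighbors. Let $\cN_j(i)$ consist of the surviving layers in the sets $\cA_{i'}$, where $i'$ is $i$ or a neighbor of $i$. It meets at most $P_j^6$ classes. So w.h.p.\ these classes have fewer than $k_{j+1}$ merges at the next stage. The sets $\cN_j(i)$ decrease with $j$. Consequently,
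\begin{equation}\label{eq:local}
 \text{any $L$ final classes contain at most $L+\textstyle\sum_jk_j=O(L)$ layers of }\cN_J(i).
\end{equation}
The ordinary layers in those classes thus contribute absolute row sums $O(L)$. Together with Step~1, this proves the lemma when $\ell=L$. From now on assume \eqref{eq:gain}.

\paragraph{Step 3: few pairs collide repeatedly.}
We show that after $O(\ell)$ layers are set aside, each $\cA_{ii'}$ has fewer than $100$ survivors. Under \eqref{eq:gain}, we have $D\ge\min\{d,\mu\}\ge P^4$ and $\log N/\log D=O(\ell)$. Let $j$ be the first index with $P_j\le\sqrt D$. Then $1\le j<J$ and $P_j\ge D^{1/3}$.

The group has at most $q^2\le D^3$ heavy pairs, and $|\cA_{ii'}|\le P_0/\sqrt D$ for each. Apply Lemma~\ref{lem:count}(c) and (a) to the union of these sets. It has $O(k_j)=O(\ell)$ merges in stages $1,\dots,j$. Set aside that many layers, so that the rest of the union lies in distinct classes after stage $j$. By Lemma~\ref{lem:count}(c), each $\cA_{ii'}$ now has at most $P_{j+1}^{1/10}$ layers.

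Call $100$ of these layers a \emph{batch} if they belong to one $\cA_{ii'}$. Let $x=\lfloor k_{j+1}/100\rfloor$. The probability that some $x$ disjoint batches survive stage $j+1$ is at most
\[
 \bigl(D^3(P_{j+1}^{1/10}p_{j+1})^{100}\bigr)^x\le P_{j+1}^{-20x}.
\]
So w.h.p.\ a maximal collection of disjoint surviving batches contains $O(k_{j+1})=O(\ell)$ layers. Set these aside too. By maximality, no batch remains.

\paragraph{Step 4: count walks of length two.}
The exceptional layers and the layers set aside contribute norm $O(\ell)$. Let $Z_{ii'}$ count the remaining layers in the given $L$ classes in which the heavy coordinates $i,i'$ collide. Their contribution is dominated entrywise by $Z$. By Step~3, $Z_{ii'}\le100$. Each of these layers contains at most $r_0^2$ ordered colliding pairs. So \eqref{eq:local} gives
\[
 \|Z\|^2\le\max_i\sum_{i',i''}Z_{ii'}Z_{i'i''}
 \le100\max_i\sum_{i'\text{ neighbor of }i}\ \sum_{i''}Z_{i'i''}=O(L).
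\]
Since $\sqrt L\le\ell$, the lemma follows.
\end{proof}

\subsection{The final selection}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $X_f$ be the sum of the $E_a$ over final class $f$. We apply Proposition~\ref{prop:thin} to three families; its hypotheses follow from \eqref{eq:each}, \eqref{eq:list} and $P\ge t^{300}$. The first family is $E_a$, divided by a common norm bound of order $L$. This gives
\[
 \Bigl\|\sum_fX_f\Bigr\|=O(P),\qquad\col(X)=O(\ell^2P),\qquad\chi(X)=O(\ell^2P/L).
\]
The second is $tR_a/(3\Gamma)$. It shows that the sum of the $R_a$ over any class has norm at most $3\Gamma^2/t\le1/L$. The third consists of the scalars $t/s$. It shows that each class has at most $\Gamma s/t$ layers, and that the total is within $sP/10$ of $sP$.

Let $\xi_f$ be the final selection bits, and put $Y=\sum_f(\xi_f-1/P)X_f$. On at most $L$ particles, $Y^0$ multiplies by a combination of at most $L$ of the $X_f$, with coefficients in $[-1,1]$. So $\|Y^0\|=O(\ell)$, by Lemma~\ref{lem:graph} and the bound on the $R_a$. Next use Lemma~\ref{lem:exchange} with a single value of $\gamma$, with $B=1$ and with $\rho=1/P$. Since $Y^+$ is the adjoint of $Y^-$,
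\[
 \|Y^\pm\|^2\le\frac{\col(X)+2(L+1)\chi(X)}P=O(\ell^2).
\]
By Lemma~\ref{lem:degree} with $\theta=2$ and $k=L$, we have $\|Y\|=O(\ell)$ except with probability $2d4^{-L}$. Hence $\|\sum_f\xi_fX_f\|=O(\ell)$.

Finally, apply Lemmas~\ref{lem:flat} and~\ref{lem:degree} to the class sizes. Except with probability $2\cdot4^{-L}$, the number $s'$ differs from its mean by $O(Ls\sqrt{\Gamma/t})\le s/10$. Thus $s'\in[s/2,2s]$, and the distortion is $O(\ell/s)=O(\eps)$. The failure probabilities sum to less than $\delta/2$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $\eps$ by a small constant multiple of itself, so that distortion $O(\eps)$ suffices. If $C$ is large, the hypotheses of the second assertion then imply those of \eqref{eq:gain}.

Let $n'$ be the largest power of two not exceeding $N^{3/100}=(2^L/\eps)^3$. First apply a CountSketch with $n'$ rows, using $O(\log n+\log N)$ bits. By Lemma~\ref{lem:cs} and Markov's inequality, it has distortion at most $\eps$ except with probability $2d^2/(\eps^2n')\le\delta/2$. Its image is then a $d$-dimensional subspace of $\R^{n'}$, for which our standing assumptions hold.

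With an independent seed, compose it with the embedding of Proposition~\ref{prop:small} if $\eps\le L^{-C_2}$. Otherwise use Proposition~\ref{prop:moderate}; in that case $L\log(L/\eps)=O(L\log L)$. CountSketch has one nonzero per column, so composition preserves the sparsity. The distortion is $O(\eps)$ with probability at least $1-\delta$.

The number of rows is $O((d+L)/\eps^2)=O((d+\log(1/\delta))/\eps^2)$, and the seed has $O(\log n+\log N\log L)$ bits. After the first step, every list and hash table has size $N^{O(1)}$. This gives the running time.
\end{proof}

\appendix

\section{Balanced groups}\label{app:groups}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
The weights $\|u_i\|^2$ lie in $[0,1]$ and sum to $d$, so we may assume $M>1$. We refine the partition in levels. Level $j$ has $M_j$ groups of mean load $\mu_j=d/M_j\ge t^6$. Working back from $M$, set $M_{j-1}=\max\{1,M_j2^{-\lfloor\log\mu_j\rfloor}\}$. Then $\mu_{j-1}\le\mu_j^2$, and there are $O(\log L)$ levels.

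At level $j$, append a label in $[M_j/M_{j-1}]$ to each coordinate. Let $k=2\lceil16L/\log\mu_j\rceil$. We require any $k$ labels to be within $\eta=(2\mu_j^2)^{-k}$ of uniform in $\ell_1$ distance. Since $k\log\mu_j=O(L)$, this costs $O(L+\log\log n)$ bits by Lemma~\ref{lem:hash}.

Fix a group of the previous level with load at most $2\mu_{j-1}$, and fix a label. Let $Z$ be the deviation of that label's load from its fair share. With independent uniform labels, $Z$ has variance at most $2\mu_j$, so $\E Z^k\le(O(k)\sqrt{\mu_j})^k$ by Bernstein's inequality. Expanding $Z^k$ shows that our labels add at most $\eta(2\mu_{j-1})^k\le1$ to this moment. Hence
\[
 \Pp\{|Z|>\mu_j^{3/4}\}\le\mu_j^{-k/8}\le2^{-4L}.
\]
There are at most $2M\le d$ groups over all levels. Outside the union of these events, induction bounds each load at level $j$ by $\mu_j(1+\sum_{i\le j}\mu_i^{-1/4})\le2\mu_j$.
\end{proof}

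\section{A lower bound on the seed}\label{app:lower}

The following is the usual common-kernel argument.

\begin{proposition}
Let $\eps,\delta<1$ and $m<n$. An $(\eps,\delta,d)$-OSE determined by $r$ uniform bits satisfies $2^r\ge d\lfloor(n-1)/m\rfloor/\delta$.
\end{proposition}

\begin{proof}
Any $\lfloor(n-1)/m\rfloor$ of the matrices have a common nonzero kernel vector. So some $d$-dimensional subspace makes at least $\min\{2^r,d\lfloor(n-1)/m\rfloor\}$ seeds fail. This number is at most $\delta2^r<2^r$.
\end{proof}

\section{Standard tools}\label{app:tools}

\begin{lemma}[Small sample spaces]\label{lem:hash}
If $B$ is a power of two, a $k$-wise independent function $[n]\to[B]$ with uniform values can be sampled from $O(k\log(nB))$ bits, as a random polynomial over a binary field. One can sample $n$ bits, any $k$ of which are within $\eta$ of uniform in $\ell_1$ distance, from $O(k+\log(1/\eta)+\log\log n)$ bits~\cite{NaN,AGHP}. Both constructions run in polynomial time.
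\end{lemma}

\begin{lemma}[CountSketch~\cite{NN}]\label{lem:cs}
Let $\sS\in\R^{n'\times n}$ have one signed nonzero per column. Suppose the positions are uniform and pairwise independent, and the signs are uniform, $4$-wise independent, and independent of the positions. Then $\E\|U^\top\sS^\top\sS U-I\|_F^2\le(d^2+d)/n'$.
\end{lemma}

\begin{lemma}[{\cite[proof of Proposition~1.3]{BKNPW}}]\label{lem:cov}
A family of symmetric matrices satisfies $\chi(E)\le\sup_{\|Y\|_F=1}\sum_a\langle E_a,Y\rangle^2$.
\end{lemma}

\begin{proof}
Given vectors $(y_a)$, put $Y_q=\sum_ay_a(q)E_a$. Then
\[
 |y^\top\Xi(E)y|=\Bigl|\sum_{i,p,q}Y_q(i,p)Y_p(i,q)\Bigr|\le\sum_q\|Y_q\|_F^2 .
\]
The last sum is at most $\|y\|^2$ times the stated supremum.
\end{proof}

\end{document}
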